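# Two Outcomes or Three: The Limits of Stable Fair Wasserstein Pre-processing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair pre-processing by reweighting tells downstream users how often to count each training record, and the weights must be recomputed when a record is erased. FairWASP chooses the weights that satisfy demographic parity and are closest to the data in Wasserstein distance. We ask how stable such weights can be made, measuring sensitivity by their average $\ell_1$ change when one record is deleted. Exactly optimal weights can have sensitivity linear in the sample size. If an additive error $\delta$ in the distance is allowed, the answer depends sharply on the number of outcomes.

We consider datasets with at most $G$ groups, a fixed number of outcomes with frequencies bounded below, and at least two records per group and outcome. With three or more outcomes, every method has worst-case sensitivity $\tilde\Omega(\sqrt G/\delta)$. This holds for Hamming-type costs, parity tolerance below $1/2$, small $\delta$, and $G$ from $\log^3(1/\delta)$ up to nearly exponential in $1/\delta$. The proof makes the parity constraints compute a Walsh–Hadamard transform. For every bounded cost, a regularized method with real weights matches this bound up to logarithms. With two outcomes, real weights achieve sensitivity $O(\log^2G/\delta^4)$.

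## 1 Introduction

Training data are often prepared once and then used by many people, so it is attractive to remove disparities at the source. Reweighting does this without editing any record. FairWASP (Xiong et al. 2024a) looks for the weights that satisfy demographic parity at the smallest Wasserstein distance from the data. It computes them from a dual problem whose dimension depends only on the numbers of groups and outcomes.

Datasets also change. When a person asks to be erased, the published weights should become those that would have been computed without that person. The work passed on to downstream users grows with the change in the weights. For integer weights, the $\ell_1$ change counts the rows to insert into or remove from the duplicated dataset. It is therefore natural to ask whether FairWASP can be improved so that its weights are both nearly optimal and stable. The dependence on the number of groups matters, because that number is exponential in the number of protected attributes.

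**Contributions.** We bound the best trade-off available to any method, whatever its running time. All results concern the admissible datasets of Section 3, and the lower bounds assume parity tolerance below $1/2$.

1. Under the Hamming cost, exactly optimal real weights can change by $\Omega(n)$ on average when one of $n$ records is deleted, already with two groups and two outcomes (Section 3).
2. With at least three outcomes and Hamming-type costs, every method with error $\delta$ has sensitivity $\tilde\Omega(\sqrt G/\delta)$, for $G$ and $\delta$ in the range of Theorem 3 (Section 4).
3. A regularized version of FairWASP with real weights attains $O(\sqrt{G\log G}/\delta)$ for every bounded cost (Section 5).
4. With two outcomes, a second method reduces the dependence on $G$ to $\log^2G$, at the price of a higher power of $1/\delta$ (Section 6).

Every proof that is only sketched in the main text is given in full in the Supplementary Materials.

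## 2 Background

**Setup.** A dataset $Z$ has $n$ records $Z_i=(D_i,X_i,Y_i)$. Each has an identifier, a group $D_i$, features $X_i$ and one of $L$ outcomes $Y_i$. A *class* is a pair $(d,y)$, and $p$ is the empirical distribution of the outcome. We write $|v|$ for the sum of the entries of a nonnegative vector or matrix, and $e$ for the all-ones vector.

**Demographic Parity.** For a tolerance $\epsilon\ge0$, define the convex cone
$$\mathcal C(p)=\Big\{N\in\mathbb R_+^L:\ \tfrac{1}{1+\epsilon}\,p_y|N|\le N_y\le(1+\epsilon)\,p_y|N|\ \text{ for all }y\Big\}.$$
Weights $\theta\ge0$ with $|\theta|=n$ are *fair* if, in each group, the vector of total class weights lies in $\mathcal C(p)$. These are the linear constraints of FairWASP. Deleting a record changes $p$, so we need to move between cones.

**Lemma 1.** *If $N\in\mathcal C(p)$, $\lambda\in[0,1]$ and $p'\ge\lambda p$ is a distribution, then $N'=\lambda N+|N|(p'-\lambda p)$ lies in $\mathcal C(p')$ and $|N'|=|N|$.*

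*Proof.* Membership in $\mathcal C(p)$ means $-\frac{\epsilon}{1+\epsilon}|N|p\le N-|N|p\le\epsilon|N|p$. Now use $N'-|N|p'=\lambda(N-|N|p)$ and $\lambda p\le p'$. ∎

**Wasserstein Distance.** Fix a cost $c$ with values in $[0,1]$ and $c(z,z)=0$, and let $c_{ij}=c(Z_i,Z_j)$. Define
$$W(\theta)=\tfrac1n\min\Big\{\sum_{i,j}c_{ij}P_{ij}:\ P\ge0,\ Pe=e,\ P^\top e=\theta\Big\}.$$
Let $\mathrm{OPT}$ be the minimum of $W$ over fair real weights.

**Pre-processing via Reweighting.** Kamiran and Calders (2012) use one weight per class. Fukuchi, Hara, and Maehara (2020) minimize the Wasserstein distance with prescribed class totals, which is a minimum-cost flow problem. Reygner and Touboul (2020) relate Wasserstein-optimal weights to nearest neighbors. FairWASP constrains only the *ratios* of class totals, and our lower bound exploits this feature. Its solver was reused for coresets (Xiong et al. 2024b); see Vidal and Ferry (2026) for a recent survey. We know of no earlier sensitivity bounds for this problem.

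**Average Sensitivity.** Our measure adapts that of Varma and Yoshida (2021). Fleming and Yoshida (2024) prove polynomial sensitivity lower bounds for approximating discrete problems such as constraint satisfaction. Our lower bound is for a linear program and allows fractional answers.

Several of our tools are borrowed. The cycles of copied variables in Section 4 follow De Loera and Onn (2006). Stability from regularization goes back to Bousquet and Elisseeff (2002), and Kumabe and Yoshida (2023) use entropy in this way for matchings. Randomly shifted grids are used for data deletion by Ginart et al. (2019), and relaxed marginals come from unbalanced transport (Chizat et al. 2018). The matrix norm in Section 6 is the one studied for electrical flows by Schild, Rao, and Srivastava (2018).

## 3 Stable Reweighting Problem

A *rule* assigns fair weights $\theta(Z)$ to every dataset with no empty class. Fix $\rho\in(0,1/(2L)]$. A dataset is *admissible* if every class has at least two records and $\min_yp_y\ge\rho$. A rule is *$\delta$-optimal* if $W(\theta(Z))\le\mathrm{OPT}+\delta$ on all admissible datasets. Its *sensitivity* at $Z$ is
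$$\frac1n\sum_{j=1}^n\big\|\theta(Z)-\theta(Z^{-j})\big\|_1,$$
where $Z^{-j}$ omits record $j$, which then has weight zero. We average over $j$ because a single record can itself carry weight $\Omega(n)$.

Let $\mathrm{Sens}_L(G,\delta)$ be the infimum, over $\delta$-optimal rules, of the worst sensitivity on admissible datasets with at most $G$ groups. Constants may depend on $L$, $\epsilon$, $\rho$ and the constants in Assumption 1 below, but not on $n$, $G$ or $\delta$.

Randomization does not help. The fair set and $W$ are convex, so the mean of a randomized rule with expected error $\delta$ is a $\delta$-optimal rule. By Jensen's inequality, its sensitivity is at most the expected sensitivity under any coupling of the random choices. Our lower bounds therefore cover randomized rules, including those with integer weights, and our upper bounds may use randomness.

We first show that some error must be allowed. The *Hamming cost* is the fraction of the three fields $D,X,Y$ in which two records differ.

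**Proposition 2.** *Let $L=2$ and $\epsilon<1/2$, with the Hamming cost. For all small enough $\delta\ge0$ and large enough $m$, every $\delta$-optimal rule has sensitivity $\Omega(\min\{m,1/\delta\})$ on some admissible dataset with two groups and $\Theta(m)$ records.*

*Proof Sketch.* As the positive rate crosses $1/2$, the cheapest repair switches from removing positives in one group to removing negatives in the other. ∎

## 4 Lower Bound for Three or More Outcomes

**Assumption 1.** There are constants $c_1>0$ and $0\le c_0\le c_1/2$, and an infinite set of feature values, with the following property. Among records with these values, two that differ only in $D$ have cost $c_0$, and two that differ both in $X$ and in $(D,Y)$ have cost at least $c_1$.

The Hamming cost satisfies this assumption, as does $\mathbf 1\{X\ne X'\}$. So does the Euclidean distance between one-hot encodings of $D$, $Y$ and three categorical features, scaled to diameter one. In that case, use the feature values $(x,x,x)$.

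**Theorem 3.** *Let $L\ge3$ and $\epsilon<1/2$, and let Assumption 1 hold. There are $\kappa,\delta_0>0$ such that, whenever $0<\delta\le\delta_0$ and*
$$\log^3(1/\delta)\le G\le\exp\Big(\frac{\kappa}{\delta\log(1/\delta)}\Big),$$
*we have*
$$\mathrm{Sens}_L(G,\delta)=\Omega\Big(\frac{\sqrt G}{\delta\log^4(G/\delta)}\Big).$$
*The hard datasets can be taken to have arbitrarily many records.*

Changing one input of the orthogonal Hadamard transform on $\mathbb R^m$ by one unit changes its output by $\sqrt m$ in $\ell_1$. We force every nearly optimal fair reweighting to compute this transform. Step 1 writes it as a sparse system, Step 2 encodes the system as a dataset, and Step 3 derives the sensitivity bound.

### Step 1: A Sparse System for the Hadamard Transform

Take integers $h\ge1$ and $g\ge0$ and a real $B\ge2$. Put $m=4^h$, $H=h+g$ and $R=2^gB$. Let $\mathsf H$ be a $4\times4$ Hadamard matrix with entries $\pm1$.

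For $1\le t\le h$, let $A_t$ apply $\mathsf H/2$ to the $t$-th factor of $(\mathbb R^4)^{\otimes h}$. For $h<t\le H$, let $A_t=2I$. The matrix $U=A_h\cdots A_1$ is orthogonal with entries $\pm m^{-1/2}$. Given $z\in[-1,1]^m$, consider the equations
$$w^0_i=z_i,\qquad 2w^t_i-(2A_tw^{t-1})_i=0\quad(1\le t\le H).\tag{1}$$
Their solution has $w^H=2^gUz$.

Expand each left side as a sum of *terms* $\pm w$, repeating a term when its coefficient is 2 or 4. Every equation with $t\ge1$ has six terms, and every unknown occurs in at most six terms.

For each term $\pm w$, introduce two *carriers*: a main carrier with intended load $R\pm w$, and a twin with intended load $R\mp w$. Call the one intended to hold $R+w$ positive and the other negative. There are $V=2m(1+6H)$ carriers. For each outcome $y\in\{1,\dots,L\}$, we partition them into sets called *sites*.

- **Outcome 1, and each outcome $y\ge4$.** The two carriers of each term form a site.
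- **Outcome 2.** Order the terms of each unknown cyclically. The negative carrier of each term and the positive carrier of the next form a site.
- **Outcome 3.** The main carriers of each equation form a site, which is called *input site $i$* for the equation $w_i^0=z_i$. The twins of each equation with $t\ge1$ form a site. The $m$ twins with $t=0$ form one further site.

The target of a site $\ell$ is $b_\ell=R\cdot\#\ell$, except that input site $i$ has target $R+z_i$. For loads $x\in\mathbb R_+^V$, define
$$\mathrm{res}(x)=\sum_\ell\Big|\sum_{o\in\ell}x_o-b_\ell\Big|.$$

**Lemma 4.** *Let the $z_i$ be independent, with mean zero and variance at least $1/3$, and put $\zeta=e^{-B^2/4}$.*

*(a) There are loads $x^\star(z)$ with $\mathbb E\,\mathrm{res}(x^\star)=O(2^gmH\zeta+\sqrt m)$.*

*(b) There is a fixed map $\mathrm{out}:\mathbb R_+^V\to\mathbb R^m$, 1-Lipschitz in $\ell_1$, such that all random loads $x$, possibly dependent on $z$, satisfy*
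$$2^{-g}\,\mathbb E\langle\mathrm{out}(x),Uz\rangle\ge m/3-O\big(B\,\mathbb E\,\mathrm{res}(x)+RmH\zeta\big).$$

*Proof.* Let $\xi^t=A_{\min(t,h)}\cdots A_1z$, with $\xi^0=z$. Each $\xi^t_i$ is a linear form of norm one in $z$. Hoeffding's inequality and Cauchy–Schwarz give
$$\mathbb E\big[|\xi_i^t|\,\mathbf 1\{|\xi_i^t|>B\}\big]\le\sqrt2\,\zeta.\tag{2}$$

For (a), clip the solution of (1) to $[-R,R]$ and use the intended loads. Clipping moves each unknown by at most $2^g|\xi_i^t|\mathbf 1\{|\xi_i^t|>B\}$. Without clipping, the only residual is $|\sum_iz_i|$, at the site of the $m$ twins, and its mean is at most $\sqrt m$.

For (b), fix one positive carrier $o$ for each unknown and decode that unknown as $\min\{x_o-R,R\}\in[-R,R]$. Call the decoded vectors $w^t$, and set $\mathrm{out}(x)=w^H$.

The sites of outcomes 1 and 2 join the carriers of an unknown into a cycle of length at most 12. Loads are nonnegative, so $(x_o-2R)_+$ is at most the residual on this cycle. Hence each carrier differs from its intended load by at most twice the total residual on its cycle. The sites of outcome 3 now show that the errors $r^0=w^0-z$ and $r^t=w^t-A_tw^{t-1}$ satisfy
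$$\sum_t\|r^t\|_1=O(\mathrm{res}(x)).$$
Also $\|r^t\|_\infty\le3R$. By orthogonality of $A_1,\dots,A_h$,
$$2^{-g}\langle w^H,Uz\rangle=\|z\|_2^2+\sum_{t=0}^H2^{-(t-h)_+}\langle r^t,\xi^t\rangle.$$
Split the coordinates according to whether $|\xi_i^t|\le B$, and apply (2). ∎

### Step 2: Encoding the System as a Dataset

Let $\bar p$ be the uniform distribution on outcomes. Fix a vertex $q$ of the polytope of distributions in $\mathcal C(\bar p)$, and a scale $M$. Give each site its own feature value from Assumption 1, and reserve two more values. The dataset has three kinds of groups.

- **Carriers.** Each carrier is a group. For every outcome $y$, it has two *seed* records with outcome $y$, located at the site of outcome $y$ that contains it.
- **Donors.** Each site $\ell$ of outcome $y$ has its own donor group. This group has $n_\ell$ *bulk* records with outcome $y$ located at $\ell$, where $|n_\ell-Mq_yb_\ell|\le1$. Each of its other classes has two seeds at the first reserved value.
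- **Ballast.** One group, at the second reserved value, has $\lceil MRV(3\bar p_y-q_y)\rceil$ records of each outcome $y$.

For weights $\theta$, let $x_o(\theta)$ be the total weight of carrier $o$ divided by $M$.

**Lemma 5.** *Under the hypotheses on $L$, $\epsilon$ and $c$ in Theorem 3, let $R$ and $M$ exceed a suitable constant. Then the dataset is admissible, with $O(mH)$ groups and $n=\Theta(MRmH)$. If $\theta$ is fair and $W(\theta)\le\mathrm{OPT}+\delta$, then for all loads $x^\star$,*
$$\mathrm{res}(x(\theta))=O\Big(\mathrm{res}(x^\star)+\delta RmH+\Big|\sum_iz_i\Big|+\frac{mH}M\Big).$$

*Proof Sketch.* A cheap repair must empty each donor into the carriers at its site. Together, the carriers then hold outcomes in proportions close to $q$. Since $q$ is a vertex, most of their mass lies in carriers that individually have nearly these proportions. Each carrier thus contributes about the same load to all of its sites. ∎

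### Step 3: From Correlation to Sensitivity

*Proof of Theorem 3.* **Parameters.** Put $\Lambda=\log(1/\delta)$, $B=4\sqrt\Lambda$ and $H_0=\log_2(G/\delta)$, so that $\zeta=\delta^4$. Take the largest integers $h$ and $g$ with
$$C\,4^hH_0\le G,\qquad \delta\,2^gB^2H_0\le\kappa_1.$$
Here $C\ge1$ is the constant in the group count of Lemma 5, and $\kappa_1\le1$ is a small constant. Once $\kappa_1$ is fixed, small enough $\kappa$ and $\delta_0$ ensure that $g\ge0$, $h\ge1$ and $m=\Omega(G/H_0)=\Omega(\Lambda^2)$. Also $H\le H_0$, so there are at most $G$ groups.

**A random dataset.** Take a large integer $k$, and put $M=k/(2q_3)$ and $n_0=\lceil k(R-1)/2\rceil$. Draw $k_1,\dots,k_m$ independently and uniformly from $\{0,\dots,k\}$, and set $z_i=2k_i/k-1$. The bulk records at input site $i$ are a uniformly random subset of size $n_0+k_i$ from a pool of $n_0+k$ identifiers. This size is within one of $Mq_3(R+z_i)$. All other records are fixed.

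**Correlation.** Fix a $\delta$-optimal rule, and let $f(k_1,\dots,k_m)$ be the conditional mean of $\mathrm{out}(x(\theta(Z)))$. Lemmas 4 and 5 give
$$\frac{\mathbb E\langle f,Uz\rangle}{2^gm}\ge\frac13-O\Big(\delta BRH+RH\zeta+\frac B{\sqrt m}+\frac{BH}M\Big).$$
The first three error terms are at most $\kappa_1$, $\delta^3$ and $O(\Lambda^{-1/2})$, and the last vanishes as $k\to\infty$. We can therefore make the right side at least $1/6$. The entries of $U$ are $\pm m^{-1/2}$, so
$$\sum_i\big\|\mathbb E[z_if]\big\|_1\ge2^gm^{3/2}/6.\tag{3}$$

**Sensitivity.** Since $z_i$ has mean zero, is independent of the other inputs, and satisfies $|z_i|\le1$,
$$\big\|\mathbb E[z_if]\big\|_1=\big\|\mathbb E[z_i(f-f|_{k_i=0})]\big\|_1\le\sum_{l=1}^k\mathbb E\,\big\|f|_{k_i=l}-f|_{k_i=l-1}\big\|_1.$$
Deleting a uniformly random bulk record at input site $i$ turns the conditional law with $k_i=l$ into the one with $k_i=l-1$. There are at least $n_0$ such records, and $\Pr(k_i=l)=1/(k+1)$. The map $\theta\mapsto\mathrm{out}(x(\theta))$ is $1/M$-Lipschitz. So (3) gives
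$$\frac{2^gm^{3/2}}6\le\frac{k+1}{Mn_0}\,\mathbb E\sum_j\big\|\theta(Z)-\theta(Z^{-j})\big\|_1.$$
We have $n_0/(k+1)=\Omega(R)$ and $n=O(MRmH)$. Hence some dataset has sensitivity
$$\Omega\Big(\frac{2^g\sqrt m}H\Big)=\Omega\Big(\frac{\sqrt G}{\delta\Lambda H_0^{5/2}}\Big),$$
which implies the stated bound. The size of the dataset grows with $k$, which is arbitrary. ∎

## 5 A Regularized Method Matching the Lower Bound

Both of our methods first assign records to classes and then convert the assignment into weights. Let $\gamma\le1/2$ be a small constant multiple of $\delta$, and let $K$ be the number of classes. Put $\lambda=e^{-\gamma}$ and $\eta=\gamma/\log K$.

**Algorithm 1: General Stable Reweighting**

1. Round the logarithm of each outcome count $n_y$ down to a grid of spacing $\gamma$ with a uniformly random shift. Call the resulting counts $\tilde n_y$, their sum $\tilde n$, and their proportions $\tilde p$. Then $\lambda\tilde p\le p\le\tilde p/\lambda$.
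2. Give each identifier $j$ an offset $s_j\in[0,1]$. For record $i$ and class $k$, put $\bar c_{ik}=\min\{1,\min_{j\in k}(c_{ij}+s_j)\}$. If $\bar c_{ik}<1$, let $\sigma_{ik}$ be the point mass at the minimizing record, with ties broken by identifier. Otherwise let $\sigma_{ik}$ be the uniform distribution $\mathrm{unif}_k$ on class $k$.
3. Choose a *draft* $(Q,v)\in\mathbb R_+^{n\times K}\times\mathbb R_+^K$. Writing $N(Q)=Q^\top e$, we require that the rows of $Q$ sum to at most one, that $T=|Q|+|v|\ge n$, and that $N(Q)+v\in\tilde{\mathcal C}$. Here $\tilde{\mathcal C}$ is the product of one copy of $\mathcal C(\tilde p)$ per group.
4. For each group $d$, put $b_d=\lambda v_d+|N(Q)_d+v_d|\,(p-\lambda\tilde p)\in\mathbb R_+^L$. Return $\theta=(n/T)\hat\theta$, where $\hat\theta=\lambda\sum_{i,k}Q_{ik}\sigma_{ik}+\sum_kb_k\,\mathrm{unif}_k$.

Let $(Q^{-j},v^{-j})$ be the draft for $Z^{-j}$ computed with the same offsets and with the rounded counts of $Z$. Give $Q^{-j}$ a zero row $j$. Let $\theta^\star$ be fixed optimal weights for $Z$.

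**Lemma 6.** *On an admissible dataset, the following hold.*

*(a) The output is fair, and $nW(\theta)\le\langle\bar c,Q\rangle+|v|+\gamma n$.*

*(b) Some row-stochastic $Q^\circ$ has $N(Q^\circ)\in\tilde{\mathcal C}$ and $\langle\bar c,Q^\circ\rangle\le n\,\mathrm{OPT}+\langle\theta^\star,s\rangle+\gamma n$.*

*(c) The expected sensitivity is at most*
$$9+\frac{4L}\gamma+\frac2n\sum_j\mathbb E\big[\|Q-Q^{-j}\|_1+\|v-v^{-j}\|_1\big].$$

*Proof Sketch.* Lemma 1 gives (a) and (b). For (c), the rounded counts rarely change, and removing $j$ as a destination displaces only its own weight, whose average is one. ∎

**Theorem 7.** *For every cost with values in $[0,1]$, all $\epsilon\ge0$, $L\ge2$, $G\ge2$ and $\delta\in(0,1)$,*
$$\mathrm{Sens}_L(G,\delta)=O\big(\sqrt{G\log G}/\delta\big).$$

*Proof.* Use $s=0$ and $\mu=\gamma\tilde n/K$. Let $Q$ minimize
$$\langle\bar c,Q\rangle+\eta\sum_{i,k}Q_{ik}\log Q_{ik}+\frac1{2\mu}\,\mathrm{dist}_2\big(N(Q),\tilde{\mathcal C}\big)^2$$
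over row-stochastic matrices. Define prices $\pi$ by letting $N(Q)+\mu\pi$ be the Euclidean projection of $N(Q)$ onto $\tilde{\mathcal C}$. Optimality gives $Q_{ik}\propto\exp((\pi_k-\bar c_{ik})/\eta)$ in each row. Set
$$v_d=\mu\pi_d+\frac{\mu\|\pi_d\|_1}{\min_y\tilde p_y}\,\tilde p.$$
Then $(Q,v)$ is a draft.

*Accuracy.* Comparison with $Q^\circ$ gives
$$\langle\bar c,Q\rangle+\mu\|\pi\|_2^2/2\le n\,\mathrm{OPT}+2\gamma n.$$
Since $W(\theta)\ge\mathrm{OPT}$, Lemma 6(a) now implies $\mu\|\pi\|_2^2/2\le|v|+3\gamma n$. Therefore
$$|v|^2=O(\mu^2K\|\pi\|_2^2)=O\big(\gamma n(|v|+\gamma n)\big).$$
So $|v|=O(\gamma n)$, and $W(\theta)\le\mathrm{OPT}+O(\gamma)$.

*Sensitivity.* Write $Q',\pi',v'$ for the solution without record $j$. Let $Q''$ be the assignment for $Z^{-j}$ given by the exponential formula at the old prices $\pi$.

Deleting $j$ removes one row. In any other row $i$, it can raise only the cost of the class $k$ containing $j$, and only if $\sigma_{ik}$ is the point mass at $j$. This changes the row by at most $2Q_{ik}$. Thus the numbers $m_j=\|Q-Q''\|_1$ have average at most 3.

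By Pinsker's inequality in each row, followed by Cauchy–Schwarz,
$$\langle\pi-\pi',N(Q'')-N(Q')\rangle=\eta\sum_{i\ne j,\,k}(Q''_{ik}-Q'_{ik})\log\frac{Q''_{ik}}{Q'_{ik}}\ge\frac\eta n\|Q''-Q'\|_1^2.$$
The identity minus a convex projection is firmly nonexpansive, so
$$\langle\pi-\pi',N(Q)-N(Q')\rangle\le-\mu\|\pi-\pi'\|_2^2.$$
Subtracting gives
$$\frac\eta n\|Q''-Q'\|_1^2+\mu\|\pi-\pi'\|_2^2\le m_j\|\pi-\pi'\|_2.$$
Hence $\mu\|\pi-\pi'\|_2\le m_j$. It follows that $\|v-v'\|_1=O(\sqrt K\,m_j)$ and
$$\|Q''-Q'\|_1\le m_j\sqrt{n/(\eta\mu)}=O\big(m_j\sqrt{K\log K}/\gamma\big).$$
Apply Lemma 6(c), with $K\le LG$. ∎

For two groups and two outcomes, under the hypotheses of Proposition 2, the optimal sensitivity is therefore $\Theta(1/\delta)$.

## 6 Extension: A Stronger Guarantee for Binary Outcomes

The construction in Section 4 uses two outcomes to copy a value and a third to add values. The next theorem shows that no other construction can dispense with the third.

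**Theorem 8.** *For every cost with values in $[0,1]$, all $\epsilon\ge0$, $G\ge2$ and $\delta\in(0,1)$,*
$$\mathrm{Sens}_2(G,\delta)=O(\log^2G/\delta^4).$$

*Proof Sketch.* We relax the row sums of $Q$ and partly erase a random $\gamma$ fraction of the records. This expresses the average effect of a deletion through derivatives taken at one common point. With two outcomes, each group has at most one independent tight constraint. The derivative is then given by a geometric series of matrices whose entrywise absolute values are still contractions. ∎

**Corollary 9.** *Under the Hamming cost with $\epsilon<1/2$, let $\delta\to0$ and $G=\lfloor\exp(\kappa/(\delta\log(1/\delta)))\rfloor$. Then*
$$\mathrm{Sens}_2(G,\delta)=O(\delta^{-6}),\qquad\mathrm{Sens}_3(G,\delta)\ge\exp\Big(\Omega\Big(\frac1{\delta\log(1/\delta)}\Big)\Big).$$

*Proof.* Substitute this $G$ into Theorems 8 and 3. ∎

**Comparison of the Bounds.** Table 1 collects the results.

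| Setting | Lower bound | Upper bound |
|---|---|---|
| $L=2$, $G=2$, exact | $\Omega(n)$ | $2n$ |
| $L=2$, $G=2$ | $\Omega(1/\delta)$ | $O(1/\delta)$ |
| $L=2$ | $\Omega(1/\delta)$ | $O(\log^2G/\delta^4)$ |
| $L\ge3$ | $\Omega\big(\sqrt G/(\delta\log^4(G/\delta))\big)$ | $O(\sqrt{G\log G}/\delta)$ |

*Table 1: Optimal sensitivity. The lower bounds require the hypotheses of Proposition 2 or Theorem 3.*

## 7 Conclusions

The exact optimality sought by FairWASP is incompatible with worst-case stability. For three or more outcomes, in the setting of Theorem 3, we have determined the best trade-off between the two up to logarithmic factors. Binary outcomes allow an exponentially smaller dependence on the number of groups.

The lower bounds concern rules that depend only on the current dataset, as exact erasure requires. They do not cover update schemes that retain traces of deleted records. The upper bounds use real weights and exact minimizers of convex programs, whose running time we have not analyzed. It remains open to (i) find the right power of $\delta$ for binary outcomes and many groups, (ii) match the upper bounds with integer weights, and (iii) treat the pairwise constraints of FairWASP-PW.

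# Supplementary Materials

## A: Proofs for the Lower Bounds

### Proof of Proposition 2

Use groups and outcomes in $\{0,1\}$ and a constant feature. Consider the class sizes
$$(N_{00},N_{01},N_{10},N_{11})=(3m+t,\ m,\ m,\ 3m),\qquad|t|\le T=\max\{1,\lceil C\delta m\rceil\},$$
where $C$ is a large constant. For small $\delta$ and large $m$, we have $T\le m/4$, and also $T\le\epsilon m$ if $\epsilon>0$.

Put $l_y=p_y/(1+\epsilon)$. Fair class totals satisfy
$$u_0:=N_{01}-l_1(N_{00}+N_{01})\ge0,\qquad u_1:=N_{10}-l_0(N_{10}+N_{11})\ge0.$$
Before reweighting, $u_0=u_1=-\Delta$, where
$$\Delta=\frac{4m(4m+t)}{(1+\epsilon)n}-m\in[m/4,\,1.1m].$$

Take $t=T$, so that $l_0>l_1$, and put $\omega=(1-l_0)/(1-l_1)<1$. The coefficients of the four class totals in $\omega u_0+u_1$ are
$$(-\omega l_1,\ 1-l_0,\ 1-l_0,\ -l_0).$$
Suppose a plan with fair output moves mass $A$ out of class $(1,1)$ and mass $A'$ out of the other classes. Its cost is at least $(A+A')/3$, and the coefficients show that
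$$(1+\omega)\Delta\le A+A'-(l_0-l_1)A'.\tag{4}$$

Cost $(1+\omega)\Delta/3$ is attainable. From class $(1,1)$, move $\Delta/(1-l_1)$ to class $(0,1)$ and $\Delta-l_0\Delta/(1-l_1)\ge0$ to class $(1,0)$. The total is $(1+\omega)\Delta\le3m-T$, and afterwards $u_0=u_1=0$. The other parity constraints hold because either $\epsilon=0$ or $p_0/p_1\in[1/(1+\epsilon),1+\epsilon]$.

For $\delta$-optimal weights, (4) therefore gives $(l_0-l_1)A'\le3\delta n$. Since $l_0-l_1=T/((1+\epsilon)n)$, we get $A'\le m/20$ for large $C$. As $A+A'\ge m/4$, class $(1,1)$ has weight at most $3m-A+A'\le3m-3m/20$.

For $t=-T$, exchange both the groups and the outcomes. The same argument shows that at most $m/20$ leaves the classes other than $(0,0)$. So class $(1,1)$ has weight at least $3m-m/20$.

Pass from $t=T$ to $t=-T$ by deleting uniformly random records of class $(0,0)$. Some step changes the weights by at least $m/(20T)$ in expectation. This class always holds at least a third of the records, so some dataset has sensitivity at least $m/(60T)$. ∎

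### Proof of Lemma 5

Put $E=mH+M|\sum_iz_i|$. There are $O(mH)$ sites, groups and seeds. The targets of the sites of each outcome sum to $RV$, with an extra $\sum_iz_i$ for outcome 3. Each outcome therefore has $3MRV/L+O(E)$ records, and
$$n=3MRV+O(E),\qquad\|p-\bar p\|_1=O(E/n)=O(1/R).$$
For large $R$ and $M$, the dataset is admissible. Because $(1+\epsilon)/L<1/2$, we may also assume that $(1+\epsilon)\max_yp_y\le\omega/(1+\omega)$ for a constant $\omega<1$. Let $n_{\rm b}$ be the number of bulk records.

**An upper bound on OPT.** Give class $(o,y)$ weight $Mq_yx_o^\star$. Give the donors weight zero, and give the ballast the class weights $MRV(3\bar p-q)$. All these group vectors lie in $\mathcal C(\bar p)$. For the ballast, this holds because its proportions deviate from $\bar p$ by $-(q-\bar p)/2$ and $\epsilon\le1$.

The total weight is $n+O(M\,\mathrm{res}(x^\star)+E)$. Keep the ballast in place, and send bulk records to carriers at their own sites as far as the weights allow. This partial coupling costs at most $c_0n_{\rm b}$ and misses mass $O(M\,\mathrm{res}(x^\star)+E)$.

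Now pass to $\mathcal C(p)$ by Lemma 1 with $\lambda=1-O(E/n)$, and rescale to total weight $n$. Scale the partial coupling down if necessary, and complete it at cost at most one per unit. This gives
$$n\,\mathrm{OPT}\le c_0n_{\rm b}+O(M\,\mathrm{res}(x^\star)+E).\tag{5}$$

**Cheap plans empty the donors locally.** Take an optimal coupling for $\theta$. Let $F$ be the mass moved between different feature values, and let $S$ be the bulk mass that stays in its own class. Each class occupies a single feature value, so the mass $F$ costs at least $c_1$ per unit. Bulk mass counted in neither $F$ nor $S$ goes to a carrier at its own site, at cost $c_0$.

By fairness, the bulk class of a donor weighs at most $\omega$ times the total of its other classes. Those classes receive mass only from seeds or from $F$. Hence $S\le\omega F+O(mH)$, and
$$nW(\theta)\ge c_0(n_{\rm b}-S-F)+c_1F\ge c_0n_{\rm b}+\tfrac12c_1(1-\omega)F-O(mH).$$
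Combined with (5), this yields
$$F=O(M\,\mathrm{res}(x^\star)+\delta n+E).\tag{6}$$
Let $N_o\in\mathbb R_+^L$ be the class weights of carrier $o$, and let $y_\ell$ be the outcome of site $\ell$. Counting the mass at each site gives
$$\sum_\ell\Big|\sum_{o\in\ell}N_{o,y_\ell}-Mq_{y_\ell}b_\ell\Big|=O(F+E).\tag{7}$$
In particular, $\sum_oN_o=MRVq+O(F+E)$.

**The carriers have proportions close to $q$.** Since $q$ is a vertex, there is a fixed vector $\nu$ with $\langle\nu,q\rangle=0$ and
$$\big\|N-|N|q\big\|_1\le\langle\nu,N\rangle\quad\text{for all }N\in\mathcal C(\bar p).$$
To obtain it, take a linear functional that vanishes at $q$ and is positive at the other vertices, scale it up, and use convexity. If $\epsilon=0$, take $\nu=0$.

By Lemma 1, each $N_o$ is within $O(|N_o|E/n)$ of a vector in $\mathcal C(\bar p)$ with the same total. Therefore
$$\sum_o\big\|N_o-Mx_o(\theta)\,q\big\|_1\le\Big\langle\nu,\sum_oN_o\Big\rangle+O(E)=O(F+E).$$
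Insert this into (7). Since $q_y\ge1/((1+\epsilon)L)$, we get $M\,\mathrm{res}(x(\theta))=O(F+E)$. Now apply (6). ∎

## B: Proofs for the Upper Bounds

### Proof of Lemma 6

**(a)** By Lemma 1, $\hat\theta$ has group vectors in $\mathcal C(p)$ and total weight $T$. So $\theta$ is fair. Send mass $(\lambda n/T)Q_{ik}$ from record $i$ according to $\sigma_{ik}$. This partial coupling costs at most $\langle\bar c,Q\rangle$. It misses mass $n-\lambda n|Q|/T\le\gamma n+|v|$, which costs at most one per unit.

**(b)** Sum the columns of an optimal coupling for $\theta^\star$ within classes. The resulting matrix $Q^\star$ satisfies $\langle\bar c,Q^\star\rangle\le n\,\mathrm{OPT}+\langle\theta^\star,s\rangle$. Put
$$Q^\circ_{i,(d,y)}=\lambda Q^\star_{i,(d,y)}+\frac{|N(Q^\star)_d|}n(\tilde p_y-\lambda p_y).$$
The rows sum to one, Lemma 1 gives $N(Q^\circ)\in\tilde{\mathcal C}$, and the added mass is $(1-\lambda)n\le\gamma n$.

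**(c)** Deleting a record of outcome $y$ changes the rounded counts with probability at most $\gamma^{-1}\log(n_y/(n_y-1))\le2/(\gamma n_y)$. The weights change by at most $2n$, so these events contribute at most $4L/\gamma$ to the average.

Suppose the rounded counts are unchanged, and use primes for $Z^{-j}$. For $i\ne j$, the definition gives $\|\sigma_{ik}-\sigma'_{ik}\|_1=2\sigma_{ik}(j)$. The same identity holds for $\mathrm{unif}_k$. Also $\|p-p'\|_1\le2/n$. With $\Delta_j=\|Q-Q'\|_1+\|v-v'\|_1$, the triangle inequality yields
$$\|\hat\theta-\hat\theta'\|_1\le\Delta_j+2\hat\theta_j+2T/n.$$
Normalization then gives
$$\|\theta-\theta'\|_1\le1+\frac{2n}T\|\hat\theta-\hat\theta'\|_1\le5+4\theta_j+2\Delta_j.$$
The average of $\theta_j$ is one. ∎

### Proof of Theorem 8

Independently for each identifier, let $\tau_j=1$ with probability $1-\gamma$, and otherwise let $\tau_j$ be uniform on $(0,1)$. Put $s_j=1-\tau_j$ and $t_j=\tau_j^2$. Write $r_i=\sum_kQ_{ik}$, and let $\hat Q$ minimize
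$$\Phi(Q)=\langle\bar c,Q\rangle+\eta\sum_{i,k}Q_{ik}\log\frac{Q_{ik}}{r_i}+\frac1\gamma\sum_i\Big(r_i\log\frac{r_i}{t_i}-r_i+t_i\Big)$$
over $Q\ge0$ with $N(Q)\in\tilde{\mathcal C}$. Up to a constant, $\Phi$ equals
$$\langle a,Q\rangle+\eta\sum_{i,k}Q_{ik}\log Q_{ik}+\Big(\frac1\gamma-\eta\Big)\sum_ir_i\log r_i,\qquad a_{ik}=\bar c_{ik}-\frac{1+\log t_i}\gamma.\tag{8}$$
Since $\gamma\eta<1$, this function is coercive, and it is strongly convex on bounded sets. Its minimizer is positive in every entry, because a positive feasible point exists and $x\log x$ has slope $-\infty$ at zero.

**(1) Row sums.** The parity constraints depend only on column sums. So there are multipliers $\pi_k$ with
$$\bar c_{ik}+\eta\log(\hat Q_{ik}/r_i)+u_i=\pi_k,\qquad u_i=\gamma^{-1}\log(r_i/t_i).$$
Thus $u_i=\eta\log\sum_k\exp((\pi_k-\bar c_{ik})/\eta)$, and any two of the $u_i$ differ by at most one.

The feasible set is a cone, so $\langle\nabla\Phi(\hat Q),\hat Q\rangle=0$. This places the $r$-weighted mean of the $u_i$ in $[-1,\gamma]$. Hence $|u_i|\le2$, which means
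$$e^{-2\gamma}t_i\le r_i\le e^{2\gamma}t_i.\tag{9}$$
We use the draft $Q=e^{-2\gamma}\hat Q$. The vector $v$ spreads the missing mass $n-|Q|$ equally over the groups, in proportions $\tilde p$.

**(2) Accuracy.** By (9), $\mathbb E|v|=O(\gamma n)$. Compare $\hat Q$ with the matrix whose entries are
$$\frac{t_i}n\Big(|t|\,Q^\circ_{ik}+\sum_l(1-t_l)Q^\circ_{lk}\Big).$$
Its row sums are $t_i$ and its column sums are $(|t|/n)N(Q^\circ)$, so it is feasible. Its objective is at most $\langle\bar c,Q^\circ\rangle+n-|t|$. Also $\langle\bar c,\hat Q\rangle\le\Phi(\hat Q)+\gamma|\hat Q|$ and $\mathbb E\langle\theta^\star,s\rangle\le\gamma n$. Parts (a) and (b) of Lemma 6 now give $\mathbb EW(\theta)\le\mathrm{OPT}+O(\gamma)$.

**(3) Deletion as a path.** Fix the rounded counts and all parameters except $\tau_j$. By strong convexity, $\hat Q$ is locally Lipschitz in $\tau_j\in(0,1]$.

As $\tau_j\to0$, the costs $\bar c$ in the other rows converge to those of $Z^{-j}$. By (9), row $j$ and its contribution to $\Phi$ tend to zero. Comparison with $\hat Q^{-j}$ shows that every limit point minimizes the problem for $Z^{-j}$, so $\hat Q\to\hat Q^{-j}$.

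Thus $\|\hat Q-\hat Q^{-j}\|_1\le\int_0^1\|\partial_j\hat Q\|_1\,d\tau_j$, where $\partial_j=\partial/\partial\tau_j$. Since $\tau_j$ has density $\gamma$ on $(0,1)$,
$$\sum_j\mathbb E\|\hat Q-\hat Q^{-j}\|_1\le\frac1\gamma\,\mathbb E\sum_{j:\tau_j<1}\|\partial_j\hat Q\|_1.\tag{10}$$

**(4) The derivative.** Impose the constraints that are tight at $\hat Q$ as equalities, and drop the other parity constraints. The resulting problem has the same minimizer, and that minimizer is smooth in $a$ by the implicit function theorem. There are finitely many possible tight sets, and two locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. We may therefore compute the derivatives in (10) from the equality-constrained problem.

Regard matrices as vectors indexed by pairs $(i,k)$, and let $\Sigma=\mathrm{diag}(\hat Q)^{1/2}$. By (8),
$$\Sigma\,\nabla^2\Phi\,\Sigma=\eta I+(1/\gamma-\eta)S.$$
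Here $S$ is block diagonal, and its $i$-th block projects onto the unit vector $\big((\hat Q_{ik}/r_i)^{1/2}\big)_k$. The inverse of this scaled Hessian is $J/\eta$, where $J=I-(1-\gamma\eta)S$.

We now use $L=2$. The class totals of a group form a nonzero vector in $\mathbb R^2$, so all linear forms that vanish on it are proportional. Each group therefore contributes at most one independent tight constraint. In the scaled coordinates, these constraints form a matrix $F$ whose rows have disjoint supports. Normalize its rows to unit length. Differentiating the optimality conditions gives
$$\partial_j\hat Q=-\Sigma\,\Pi\,\Sigma\,\partial_ja,\qquad\Pi=\eta^{-1}\big[J-JF^\top(FJF^\top)^{-1}FJ\big].$$
The second term of $\Pi$ is absent if no constraint is tight. The matrix $\Pi$ is the same for all $j$.

Let $\|A\|_{\rm abs}$ be the spectral norm of the entrywise absolute value of $A$. It is subadditive and submultiplicative. Disjointness of supports gives $\|S\|_{\rm abs}\le1$ and $\|F\|_{\rm abs}\le1$, and hence $\|J\|_{\rm abs}\le2$. Moreover,
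$$(FJF^\top)^{-1}=\sum_{l\ge0}(1-\gamma\eta)^l(FSF^\top)^l,$$
so $\|(FJF^\top)^{-1}\|_{\rm abs}\le1/(\gamma\eta)$. Using also $JS=\gamma\eta S$, we obtain
$$\|\Pi\|_{\rm abs}\le\frac6{\gamma\eta^2},\qquad\|\Pi S\|_{\rm abs}\le\frac3\eta.\tag{11}$$

**(5) Summing over records.** Almost surely, $-\Sigma\,\partial_ja=\alpha_j+\beta_j$ for each $j$ with $\tau_j<1$, where the two vectors are as follows.

- The vector $\alpha_j$ has entry $\hat Q_{ik}^{1/2}$ wherever $\bar c_{ik}<1$ and $j$ is the minimizing record. It is zero elsewhere.
- The vector $\beta_j$ has entries $2\hat Q_{jk}^{1/2}/(\gamma\tau_j)$ in row $j$. It is zero elsewhere, and $S\beta_j=\beta_j$.

Each family consists of nonnegative vectors with disjoint supports. By (9), $\|\sum_j\alpha_j\|_2=O(\sqrt n)$ and $\|\sum_j\beta_j\|_2=O(\sqrt n/\gamma)$. Take entrywise absolute values, sum over $j$, and apply Cauchy–Schwarz and (11):
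$$\sum_{j:\tau_j<1}\|\partial_j\hat Q\|_1\le|\hat Q|^{1/2}\Big(\|\Pi\|_{\rm abs}\Big\|\sum_j\alpha_j\Big\|_2+\|\Pi S\|_{\rm abs}\Big\|\sum_j\beta_j\Big\|_2\Big)=O\Big(\frac n{\gamma\eta^2}\Big).$$
By (10), the average change in $Q$ is $O(1/(\gamma\eta)^2)=O(\log^2K/\gamma^4)$. Finally, $\|v-v^{-j}\|_1\le1+\|Q-Q^{-j}\|_1$, so Lemma 6(c) completes the proof. ∎
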